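# The Leader's Profit against an Identical Follower in Market Competition with Discrete Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Beresnev–Suslov model of market competition when the two companies have the same products, the same costs, and the same N admissible prices in (0,1]. We ask how large the leader's profit per unit of market volume can be. For evenly spaced prices and surplus-maximizing consumers, the classical answer of one price step, 1/N, holds if the quantity a consumer needs is the same for all products he accepts. Without this condition, the supremum over all markets is asymptotic to √(2/N). For two wider classes of preferences we find either the limit of the supremum or its order. We also show that even spacing need not be the best way to limit the leader's profit. For surplus-maximizing consumers with comparable quantities and at most h+1 kinds of products, where h ≥ 2 is fixed, the best N prices give the order $N^{-h/(2h-1)}$ up to a logarithmic factor, while even spacing gives $N^{-1/2}$.

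*Key words:* market competition, Stackelberg game, discrete prices, Bertrand paradox, upper bound, price grid

## INTRODUCTION

In the model of Beresnev and Suslov [1], a leader company and then a follower company choose kinds of products and discrete prices for them. Each consumer then buys the offer he likes best, in a quantity that depends on the kind.

Suppose that the follower can make everything the leader makes, at the same cost. Bertrand's argument [2] suggests that it will copy the leader's products at slightly lower prices, so that the leader earns at most one price step per unit. However, a cheaper copy may also attract the follower's own customers away from more lucrative products. In [1] this effect appears as a correction term in the test for whether a consumer will be captured. We ask how much profit it can secure for a leader with no cost advantage, and whether this profit disappears as the number N of prices grows.

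In this article we answer the question for the supremum over all markets, with prices in (0,1] and profit measured per unit of market volume. On the evenly spaced grid there are three cases.

- If consumers maximize their surplus, the answer is 1/N when each consumer needs the same quantity of every kind he accepts, and $(1+o(1))\sqrt{2/N}$ in general.
- If a consumer's sensitivity to expenditure may vary between kinds by a fixed factor σ > 1, the two answers become Θ(1/ln N) and 1 − 1/σ + o(1).
- If we assume only that the cheaper of two offers of one kind is preferred, they become 1/e + o(1) and 1.

We then let a third party, such as a trading platform, choose the N prices without knowing the market. For surplus-maximizing consumers with comparable quantities and a fixed number of kinds, at least three, we find the best exponent of N. A random grid attains it and the even grid does not.

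Discrete prices for a single product are studied in [3, 4], and Bertrand's conclusion is extended to competition in monotone menus in [5]. That a firm may tolerate a rival in order to protect its other sales is a familiar idea [6, 7]. The closest result that we know is in [8], where a leader beats the Bertrand revenue against an equally good rival by committing to a menu of lotteries. The constant 1/e occurs there too. Our companies only post prices, and we know of no earlier estimates of the quantities above.

Three of our tools are borrowed. Discounts proportional to margins, with a square-root loss, are a standard device of mechanism design, usually attributed to Nisan (see [9–11]). The order of the upper bound in Lemma 2 comes from this device. The constant 1/e comes from the usual equal-revenue construction. Finally, the random grid of Lemma 10 is a Cartesian-product analog of a dense forest [12], that is, a point set that comes close to every long segment.

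Section 1 describes the model. Section 2 gives upper bounds for the even grid, and Section 3 constructs markets that approach them. Section 4 treats the choice of the grid. Section 5 contains a small example.

## 1. THE MATHEMATICAL MODEL

A *grid* is a set $C\subset(0,1]$ of $N$ prices with $1\in C$. The *even grid* is $C_N=\{1/N,2/N,\dots,1\}$.

A *market* on $C$ has finitely many kinds of products and finitely many consumers. Kind $k$ has a unit cost $a_k\ge0$ and a fixed cost $f_k\ge0$. A *type* is a pair $(k,c)$ with $c\in C$ and $c>a_k$. Either company may offer any type, and it pays $f_k$ for each type of kind $k$ that it offers.

Consumer $j$ needs $q_{kj}\ge0$ units of kind $k$ and has a reservation price $v_{kj}$. We say that he *accepts* kind $k$ if $q_{kj}>0$. The type $(k,c)$ is *admissible* for him if he accepts $k$ and $c\le v_{kj}$. He has a linear order on the admissible types, in which the cheaper of two types of one kind is always preferred.

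The leader offers a set $X$ of types, and the follower replies with a set $Z$ disjoint from $X$. Each consumer buys his best admissible type $(k,c)$ in $X\cup Z$, if there is one, and its seller receives the *revenue* $q_{kj}(c-a_k)$. Subtracting the fixed costs gives the profits $L(X,Z)$ of the leader and $F(X,Z)$ of the follower. The follower maximizes $F$ and breaks ties against the leader. Let $L^*$ be the greatest profit that the leader can secure. This is the model of [1] with $I_L=I_F$ and common fixed costs that depend only on the kind.

Put $q_j=\max_k q_{kj}$, and call $Q=\sum_jq_j>0$ the *volume* of the market. The *rent* is $L^*/Q\in[0,1]$.

For $1\le\sigma<\infty$, call consumer $j$ *σ-linear* if he ranks the admissible types by a utility

$$s_{kj}(v_{kj}-c),\qquad q_{kj}\le s_{kj}\le\sigma q_{kj},$$

and breaks ties by his own fixed order of the kinds. The 1-linear consumers are those who maximize their surplus. The value $\sigma=\infty$ will mean that the orders are not restricted further. A market has *equal quantities* if $q_{kj}\in\{0,q_j\}$ for all $k$ and $j$.

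Let $V_\sigma(N)$ be the supremum of the rent over all markets on $C_N$ with σ-linear consumers. Let $U_\sigma(N)$ be the same supremum over the markets with equal quantities. Asymptotic notation refers to $N\to\infty$ with σ fixed, and $\{x\}$ denotes the fractional part of a number $x$.

## 2. UPPER BOUNDS FOR THE PROFIT OF THE LEADER

Scale the quantities and fixed costs so that $Q=1$. Fix $X$ and any optimal reply $Z$. Let $S$ be the set of kinds that somebody buys. A kind $k\in S$ is bought only at its lowest offered price $c_k$, and hence from one company. Put $r_k=c_k-a_k$. Let $\pi_j$ be the revenue from consumer $j$, whichever company receives it.

A *cut* consists of a set $B\subseteq S$ and numbers $d_k>0$, $k\in B$, such that every $(k,c_k-d_k)$ is a type. These types form a set $Z_d$ disjoint from $X$, which the follower could offer instead of $Z$. Let $\pi_j(d)$ be the follower's revenue from $j$ under $Z_d$, and put $\ell_j=\pi_j-\pi_j(d)$.

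**Lemma 1.** *Every cut satisfies $L(X,Z)\le\sum_j\ell_j$. If consumer $j$ bought a kind $k\in B$, then under $Z_d$ he buys some kind $l\in B$ from the follower. If he is σ-linear with $\sigma<\infty$, then*

$$\sigma q_{lj}d_l\ge q_{kj}d_k.\tag{1}$$

*Proof.* The first claim follows from

$$L(X,Z)+F(X,Z)\le\sum_j\pi_j-\sum_{k\in S}f_k,\qquad F(X,Z)\ge F(X,Z_d)\ge\sum_j\pi_j(d)-\sum_{k\in S}f_k.$$

Consumer $j$ prefers $(k,c_k-d_k)$ to $(k,c_k)$, and hence to every admissible type in $X$. This proves the second claim. For a σ-linear consumer we have

$$s_{lj}(v_{lj}-c_l+d_l)\ge s_{kj}(v_{kj}-c_k+d_k),\qquad s_{lj}(v_{lj}-c_l)\le s_{kj}(v_{kj}-c_k).$$

The last inequality expresses his original choice if $c_l\le v_{lj}$, and otherwise its left side is negative. Subtracting gives $s_{lj}d_l\ge s_{kj}d_k$, which implies (1). □

Thus, to bound the rent by ε, it suffices to find a random cut with $\mathbf E\,\ell_j\le\varepsilon q_j$ for every consumer who bought something.

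**Lemma 2.** *If $1\le\sigma<\infty$, then $V_\sigma(N)\le1-1/\sigma+(1+o(1))\sqrt{2/N}$.*

*Proof.* Put $R_k=Nr_k\le N$, $\varepsilon=N^{-1/6}$, and $x_0=1/\sqrt{2N}$. Choose $x$ uniformly from $[x_0,(1+\varepsilon)x_0]$, so that $x<1$ for large $N$. Put $D_k=\lfloor xR_k\rfloor$, and take the cut with $B=\{k:D_k\ge1\}$ and $d_k=D_k/N$.

Every $l\in B$ satisfies $R_l-D_l\ge D_l(1/x-1)$. By (1), a buyer $j$ of kind $k$ therefore has

$$N\pi_j(d)\ge q_{kj}D_k(1/x-1)/\sigma.$$

This also holds if $D_k=0$. Since $D_k/x=R_k-\{xR_k\}/x$, we obtain

$$N\ell_j\le q_j\bigl((1-1/\sigma)N+Y\bigr),\qquad Y=\{xR_k\}/x_0+xR_k.$$

If $R_k\le\varepsilon N$, then $Y\le(1+\varepsilon)\sqrt{2N}$. Otherwise $xR_k$ is uniform on an interval of length at least $\varepsilon^2x_0N\to\infty$. Then $\mathbf E\{xR_k\}=1/2+o(1)$ uniformly in $k$, and

$$\mathbf EY\le(1/2+o(1))\sqrt{2N}+(1+\varepsilon)\sqrt{N/2}=(1+o(1))\sqrt{2N}.\qquad\square$$

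**Lemma 3.** *We have $U_1(N)\le1/N$, and $U_\infty(N)\le1/e+1/N$ for $N\ge3$. If $1<\sigma<\infty$, then $U_\sigma(N)\le(1/2+o(1))\ln\sigma/\ln N$.*

*Proof.* Let $\sigma=1$. Cut by $1/N$ all kinds with $r_k>1/N$. For each consumer this raises the utilities of all accepted kinds in $B$ by the same amount, so a buyer of $k\in B$ keeps his kind. A buyer of $k\notin B$ has $\pi_j\le q_j/N$. In both cases $\ell_j\le q_j/N$.

Let $\sigma=\infty$. Choose θ with density $1/\theta$ on $[1/e,1]$, and cut by $1/N$ all kinds with $r_k\ge\theta$. A buyer of $k$ brings the follower at least $q_j(\theta-1/N)$ whenever $\theta\le r_k$. Hence $\mathbf E\,\pi_j(d)\ge q_j(r_k-1/e-1/N)$.

Let $1<\sigma<\infty$. Put $D_0=1$ and $D_{i+1}=\lfloor\sigma D_i\rfloor+1$. Then $D_{i+1}>\sigma D_i$ and $D_i\le\sigma^{i+1}/(\sigma-1)$. Put

$$b=\lfloor\log_\sigma(N/\ln^2N)\rfloor,\qquad\Delta=D_b/N=O(1/\ln^2N).$$

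Choose ξ uniformly from $[0,1)$, and let $i(k)=\lfloor br_k+\xi\rfloor\le b$. Take the cut with $B=\{k:r_k>\Delta\}$ and $d_k=D_{i(k)}/N$.

A buyer of $k\notin B$ has $\ell_j\le q_j\Delta$. By (1), a buyer of $k\in B$ chooses a kind $l$ with $\sigma d_l\ge d_k$, and so $i(l)\ge i(k)$. It follows that $r_k-r_l\le\{br_k+\xi\}/b$. Therefore $\mathbf E\,\ell_j\le q_j(1/(2b)+\Delta)$. □

## 3. MARKETS WITH A LARGE PROFIT OF THE LEADER

Call a market *tight* if it has the following properties:

- all fixed costs are zero;
- each kind $k$ has a *list price* $c_k\in C$ with margin $r_k=c_k-a_k>0$, and $v_{kj}=c_k$ for all $j$;
- each consumer $j$ has a *home kind*, which maximizes $q_{kj}r_k$ and is his first choice when all kinds are offered at list prices.

In tight markets, σ-linear consumers will break ties in favor of the home kind, and then in favor of the smaller index. Unless stated otherwise, unit costs and unspecified quantities are zero.

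The leader will offer some kinds at list prices. The *passive reply* offers all other kinds at list prices, and then everybody buys his home kind.

For an arbitrary reply, let $d_k$ be the amount by which the follower's lowest price for $k$ falls below $c_k$. Put $d_k=0$ if it offers no such price, and write $D_k=Nd_k$. A σ-linear consumer who accepts some kind with $d_k>0$ buys from the follower a kind maximizing $s_{kj}d_k$. The *loss* on consumer $j$ is $\max_kq_{kj}r_k$ minus the follower's revenue from him. It is never negative.

**Lemma 4.** *Consider a tight market of volume $Q$ in which kind 0 is nobody's home kind. Suppose that, when the leader offers only kind 0 at its list price, every reply with $d_0>0$ has total loss at least $\lambda>0$. Add a consumer who needs $\lambda/r_0$ units of kind 0, has reservation price $c_0$, and accepts nothing else. Then the rent is at least $\lambda/(Q+\lambda/r_0)$.*

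*Proof.* Compared with the passive reply, a reply with $d_0>0$ loses at least λ on the old consumers and gains less than λ on the new one. It is therefore not optimal. Under every other reply the new consumer brings the leader λ. □

**Lemma 5.** *We have $V_1(N)\ge(1-o(1))\sqrt{2/N}$.*

*Proof.* Let $m=\lceil N^{0.8}\rceil$. Take kinds $0,\dots,m$ with $c_0=1$ and $c_k=(N-m+k)/N$ for $k\ge1$. Put

$$\nu=N^{-0.1},\qquad\theta=c_1-N^{-0.3},\qquad\eta=1/\theta-1=(1+o(1))m/N.$$

All consumers maximize their surplus. Consumer 0 has home kind 1. He needs ν units of it, or $\theta\nu$ units of any other kind. Consumer $j\in\{1,\dots,m\}$ has home kind $j$. He needs $1/m$ units of it, or $(1+1/N)/m$ units of any kind $l$ with $1\le l<j$. The market is tight because $\theta<c_1$ and $(1+1/N)c_l\le c_l+1/N\le c_j$. Its volume is $1+o(1)$.

Consider a reply with $d_0>0$. If consumer 0 leaves his home kind, the loss is at least $\nu(c_1-\theta)=N^{-0.4}$, which exceeds $\sqrt{2/N}$ for large $N$. Otherwise $D_1\ge\theta D_l$ for all $l$. In particular, $D_1\ge1$.

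Call $k\in\{1,\dots,m\}$ a *record* if $D_k>D_l$ whenever $1\le l<k$. The values at the records are distinct integers in $[D_1,(1+\eta)D_1]$. So their number $t$ satisfies $D_1\ge(t-1)/\eta$.

For $1\le D_l<N$, the inequality $D_j\ge(1+1/N)D_l$ is equivalent to $D_j>D_l$. Hence consumer $j\ge1$ buys the last record $\rho(j)\le j$, and the loss on him is at least

$$\frac{j-\rho(j)+D_1-1}{mN}.$$

The records divide $\{1,\dots,m\}$ into $t$ blocks, so convexity gives $\sum_j(j-\rho(j))\ge m^2/(2t)-m/2$. Thus $N$ times the total loss is at least

$$\frac m{2t}+\frac{t-1}\eta-\frac32\ge\sqrt{\frac{2m}\eta}-\frac1\eta-\frac32=(1-o(1))\sqrt{2N}.$$

Now apply Lemma 4. □

In this market the positive quantities of each consumer agree up to a factor $1+O(N^{-1/5})$. So a vanishing departure from equal quantities already raises the supremum from one price step to about $\sqrt{2N}$ steps.

**Lemma 6.** *If $1<\sigma<\infty$, then $U_\sigma(N)\ge(1/4-o(1))\ln\sigma/\ln N$.*

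*Proof.* Put $n=\lceil N/\sqrt{\ln N}\rceil$, $m=N-n$, and $u=\lfloor N/(2\log_\sigma N)\rfloor$. Take kinds $0,\dots,m$ with $c_k=(n+k)/N$. Consumer $j\in\{u,\dots,m\}$ has home kind $j$ and also accepts the kinds $l\le j-u$. He needs $1/N$ units of any of them, and has $s_{jj}=1/N$ and $s_{lj}=\sigma/N$. The volume is at most 1.

For a reply with $d_0>0$, the sequence $M_j=\max_{l\le j}D_l$ is nondecreasing and lies in $[1,N]$. If consumer $j$ buys his home kind, then $M_j\ge\sigma M_{j-u}$. This happens at most $\log_\sigma N$ times in each residue class modulo $u$, and hence at most $N/2$ times in all.

At least $(1/2-o(1))N$ consumers remain, and the loss on each is at least $u/N^2$. So Lemma 4 applies with $\lambda=(1/2-o(1))u/N$, and $\lambda/r_0=o(1)$. □

**Lemma 7.** *We have $U_1(N)\ge1/N$ and $U_\infty(N)\ge1/e-o(1)$. If $1<\sigma<\infty$, then $V_\sigma(N)\ge1-1/\sigma$.*

*Proof.* For the first claim, take one consumer and one kind with zero costs. The leader offers it at the lowest price $1/N$.

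For the second claim, let $n=\lceil N/e\rceil$. Take kinds and consumers $n,\dots,N$, with $c_k=k/N$. Consumer $j$ has home kind $j$ and needs $q_j$ units of any kind $l\le j$. The quantities are determined by $\sum_{j\ge k}q_j=n/k$, so the volume is 1. Each consumer ranks first the types priced below list, in increasing order of kind and then of price. The types at list prices follow, beginning with his home kind.

The leader offers all kinds except $N$. The passive reply earns $n/N$. If $l$ is the least kind with $d_l>0$ in some reply, then the follower serves exactly the consumers $j\ge l$, and they all buy kind $l$. This earns less than $(n/l)(l/N)=n/N$. So an optimal reply has $d_k=0$ for all $k$, and the leader earns

$$\sum_{j=n}^{N-1}\frac n{j(j+1)}\cdot\frac jN=\frac1e+o(1).$$

For the third claim, fix $\beta\in(1/\sigma,1)$ and a large $m$. Take kinds and consumers $1,\dots,m$, with all list prices equal to 1. Consumer $j$ has home kind $j$, with $q_{jj}=s_{jj}=1/m$. For $l\ne j$ put $q_{lj}=\beta/m$ and $s_{lj}=\sigma\beta/m$. The leader offers all but $t=\lfloor\beta m\rfloor+2$ of the kinds.

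If some $d_k$ is positive, then consumer $j$ buys his home kind only if $d_j>d_l$ for all $l\ne j$. At most one consumer does so, and the follower earns at most $\beta+1/m$. The passive reply earns $t/m$, which is more. Hence the leader earns $1-t/m$. Let $m\to\infty$, and then let $\beta\to1/\sigma$. □

**Theorem 1.** *On the even grid, for fixed σ and $N\to\infty$, the suprema of the rent are as follows.*

| | Equal quantities, $U_\sigma(N)$ | Arbitrary quantities, $V_\sigma(N)$ |
|---|---|---|
| $\sigma=1$ | $1/N$ | $(1+o(1))\sqrt{2/N}$ |
| $1<\sigma<\infty$ | between $(\frac14-o(1))\frac{\ln\sigma}{\ln N}$ and $(\frac12+o(1))\frac{\ln\sigma}{\ln N}$ | $1-1/\sigma+O(N^{-1/2})$ |
| $\sigma=\infty$ | $1/e+o(1)$ | $1$ |

*Proof.* Combine Lemmas 2, 3, and 5–7. The last entry follows from $V_\sigma(N)\le V_\infty(N)\le1$ on letting $\sigma\to\infty$. □

We have not determined the constant in the logarithmic case. All entries are worst-case values, and the markets that approach them may depend on $N$.

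## 4. THE CHOICE OF THE PRICE GRID

In this section all consumers maximize their surplus. We say that quantities are *comparable* if any two positive quantities of one consumer differ by a factor of at most 2.

Fix $h\ge2$. Let $W_h(C)$ be the supremum of the rent over the markets on $C$ with comparable quantities and at most $h+1$ kinds. The unit costs belong to the market, so the grid cannot be adapted to them. Implied constants may depend on $h$.

We first show that the leader profits whenever the grid allows no small discounts nearly proportional to the margins.

**Lemma 8.** *Let $0<\gamma\le1/4$, let $c\in C$ with $c\ge1/2$, and put $G=\{c-c':c'\in C,\ 0<c-c'\le\gamma\}$. Suppose that $r_1,\dots,r_h\in[2/5,1/2]$ satisfy*

$$\min_i d_i/r_i<(1-\gamma)\max_i d_i/r_i\quad\text{for all }d\in G^h.\tag{2}$$

*Then $W_h(C)\ge\gamma/(3h)$.*

*Proof.* Put $r_0=1/2$. Take a tight market with kinds $0,\dots,h$, common list price $c$, and unit costs $a_k=c-r_k$. Consumer $i\in\{1,\dots,h\}$ needs $1/r_i$ units of his home kind $i$, or $(1-\gamma)/r_l$ units of any other kind $l$. All quantities lie in $[3/2,5/2]$.

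Consider a reply with $d_0>0$. If some consumer leaves his home kind, the loss on him is at least γ. Otherwise $d_i/r_i\ge(1-\gamma)d_l/r_l$ for all $i\ge1$ and all $l$. Then every $d_i$ is positive, and (2) shows that some $d_i$ with $i\ge1$ exceeds γ. The loss on that consumer is $d_i/r_i>\gamma$.

Lemma 4 now gives a rent of at least $\gamma/(5h/2+2\gamma)\ge\gamma/(3h)$. □

**Lemma 9.** *We have $W_h(C_N)=\Omega(N^{-1/2})$. Every grid $C$ of $N$ prices satisfies $W_h(C)\ge N^{-h/(2h-1)}/(30h)$.*

*Proof.* For the even grid and $N\ge34$, take $\gamma=1/\sqrt{3N}$ and $c=1$. Put $r_2=1/2-\gamma$, and $r_i=1/2$ for $i\ne2$. If (2) fails at $d$, then

$$1-3\gamma<(1-\gamma)(1-2\gamma)\le\frac{d_2}{d_1}\le\frac{1-2\gamma}{1-\gamma}<1.$$

Thus $0<d_1-d_2<3\gamma^2=1/N$, which is impossible. So Lemma 8 applies.

For an arbitrary grid, take $\gamma=N^{-h/(2h-1)}/10$. Suppose first that two consecutive points $c'<c$ of $C\cup\{0\}$ differ by at least γ. One kind with unit cost $c'$ and no fixed cost, and one consumer with reservation price $c$, then give a rent of at least γ.

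Now suppose that all gaps are shorter than γ. The segment $[1/2,1]$ contains at least $1/(8\gamma)$ disjoint half-open intervals of length $2\gamma$. One of them contains at most $8N\gamma$ prices. Choose $c\in C$ in its right half, so that $|G|\le8N\gamma$.

Fix $r_1=1/2$. If (2) fails at a given $d$, then $(r_i/r_1)/(d_i/d_1)\in[1-\gamma,1/(1-\gamma)]$ for every $i\ge2$. This confines $r_i\in[2/5,1/2]$ to an interval of length at most γ. The vectors $(r_2,\dots,r_h)$ for which (2) fails therefore have measure at most

$$(8N\gamma)^h\gamma^{h-1}=0.8^h\cdot10^{-(h-1)}.$$

This is less than the measure of $[2/5,1/2]^{h-1}$, so Lemma 8 applies again. □

Next we construct a grid that always allows nearly proportional discounts. Put $H=16^h$.

**Lemma 10.** *For large $N$ there are a number $\gamma=O\bigl((N^{-h}\ln N)^{1/(2h-1)}\bigr)$ and a grid $C$ of $N$ prices with the following properties. The grid contains all multiples of $\gamma/2$ in $(0,1]$. For all $c_1,\dots,c_h\in[3H\gamma,1]$ and $\tau_1,\dots,\tau_h\in[\gamma,H\gamma]$, there are $t\in[1,2]$ and $c_1',\dots,c_h'\in C$ such that*

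$$|c_i-c_i'-t\tau_i|\le2\gamma^2,\qquad i=1,\dots,h.$$

*Proof.* Put

$$T=\left\lfloor\left(\frac{N^h}{4^{h+1}h^3\ln N}\right)^{1/(2h-1)}\right\rfloor,\qquad\gamma=\frac1T,\qquad n=T^2.$$

Since $1/2<h/(2h-1)<1$, we have $T=o(N)$ and $N=o(n)$. Mark each of the integers $1,\dots,n$ independently with probability $p=N/(4n)$.

Fix integers $x_i\in[3HT,n]$ and $w_i\in[T,HT]$ for $i=1,\dots,h$. Consider the sets

$$P_y=\{x_i-\lfloor yw_i/T\rfloor:1\le i\le h\}\subseteq\{1,\dots,n\},\qquad y=T,\dots,2T.$$

For each $i$, the number $\lfloor yw_i/T\rfloor$ strictly increases with $y$. So every integer lies in at most $h$ of these sets, and each set meets at most $h^2$ of them, itself included. We can therefore select at least $T/h^2$ pairwise disjoint sets. The probability that no $P_y$ is entirely marked is at most

$$\exp(-p^hT/h^2)\le N^{-4h}.$$

There are only $O(N^{3h})$ choices of $(x,w)$. Moreover, with probability at least $1/2$, at most $N/2$ integers are marked. Hence some marking of at most $N/2$ integers contains a set $P_y$ for every $(x,w)$. Divide the marked integers by $n$, add the $2T$ multiples of $\gamma/2$, and complete the result arbitrarily to a grid of $N$ prices.

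Given $c_i$ and $\tau_i$, put $x_i=\lceil nc_i\rceil$ and $w_i=\lceil n\tau_i\rceil$, and take a marked set $P_y$. Put $t=y/T$ and $c_i'=(x_i-\lfloor tw_i\rfloor)/n$. Then

$$n(c_i-c_i'-t\tau_i)=(nc_i-x_i)+(\lfloor tw_i\rfloor-tw_i)+t(w_i-n\tau_i)\in(-2,2).\qquad\square$$

Lemma 10 adjusts only $h$ prices precisely, whereas the market may have $h+1$ kinds. We make up for this by comparing the optimal reply with two other replies.

**Lemma 11.** *The grid of Lemma 10 satisfies $W_h(C)=O(\gamma)$.*

*Proof.* Use the notation of Section 2, with $Q=1$ and $\gamma\le1/4$. Let $\Pi_k$ be the total revenue from kind $k\in S$. The leader's profit is at most the sum of $\Pi_k-f_k$ over the kinds it sells. Fix one of these kinds and call it 0. It suffices to prove that $\Pi_0-f_0\le O(\gamma)$. This is clear if $r_0<3H\gamma$, so assume that $r_0\ge3H\gamma$.

Let $B$ be the set of kinds sold by the follower with $r_k\ge3H\gamma$. Then $|B|\le h$, and

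$$F(X,Z)\le\Phi+3H\gamma,\qquad\text{where }\Phi=\sum_{k\in B}(\Pi_k-f_k).\tag{3}$$

Arrange $B\cup\{0\}$ in nondecreasing order of margins. Assign $\tau=\gamma$ to the first kind. If $l$ immediately follows $k$, put $\tau_l=\tau_k\min\{16,r_l/r_k\}$. Then all $\tau_k$ lie in $[\gamma,H\gamma]$, and for any two kinds

$$\tau_l>\tau_k/16\quad\Longrightarrow\quad r_l/\tau_l\ge r_k/\tau_k.\tag{4}$$

Indeed, $r/\tau$ does not decrease along the order. If $l$ precedes $k$ and $\tau_k/\tau_l<16$, then no ratio between them was truncated, and so $r_l/\tau_l=r_k/\tau_k$.

Apply Lemma 10 to the kinds of $B$, adding arbitrary coordinates if $|B|<h$. We obtain $t\in[1,2]$ and numbers $d_k$ with $c_k-d_k\in C$ and

$$1-2\gamma\le\frac{d_k}{t\tau_k}\le1+2\gamma,\qquad k\in B.$$

Using the multiples of $\gamma/2$, choose $d_0\in[t\tau_0/2,t\tau_0]$ with $c_0-d_0\in C$. All these discounts lie in $(0,3H\gamma)$, so they define cuts. Let $Z'$ be the reply given by the cut on $B$, and let $Z''$ be the reply given by the cut on $B\cup\{0\}$.

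Under either reply, let $j$ be a buyer of a kind $k$ that is cut, and let $l$ be his new kind. By (1), $q_{lj}d_l\ge q_{kj}d_k$. Since quantities are comparable, $d_l\ge d_k/2$, and so $\tau_l\ge\tau_k/6$. Now (4) gives

$$q_{lj}r_l\ge q_{kj}r_k\,\frac{d_k/\tau_k}{d_l/\tau_l}.$$

The follower's revenue from $j$ is therefore at least $(1-4\gamma)\pi_j-3H\gamma q_j$ if $k\in B$. It is at least $\pi_j/3-3H\gamma q_j$ if $k=0$.

Consider the buyers of kind 0 who move to a kind of $B$ under $Z''$, and let $\Pi'$ be the sum of their $\pi_j$. They make the same choices under $Z'$, because $Z'\subset Z''$ contains the chosen types. The other buyers of kind 0 buy it from the follower under $Z''$. Hence

$$F(X,Z')\ge\Phi+\Pi'/3-O(\gamma),\qquad F(X,Z'')\ge\Phi+\Pi_0-\Pi'-f_0-O(\gamma).$$

Neither profit exceeds $F(X,Z)$. By (3), the first inequality gives $\Pi'=O(\gamma)$. The second then gives $\Pi_0-f_0\le O(\gamma)$. □

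**Theorem 2.** *Let consumers maximize their surplus, and fix $h\ge2$. For markets with comparable quantities and at most $h+1$ kinds, the even grid has $W_h(C_N)=\Theta(N^{-1/2})$, whereas*

$$\Omega\bigl(N^{-h/(2h-1)}\bigr)\le\inf_{|C|=N}W_h(C)\le O\bigl(N^{-h/(2h-1)}(\ln N)^{1/(2h-1)}\bigr).$$

*If quantities are unrestricted, then every grid of $N$ prices admits a market with two kinds and rent at least $1/(6\sqrt N)$.*

*Proof.* The estimates of $W_h$ follow from Lemmas 2 and 9–11.

For the last claim, put $\gamma=1/(2\sqrt N)$. There are consecutive points $c'<c$ of $C\cup\{0\}$ with $c>1/2$ and $c-c'\ge1/(2N)$. Take a tight market in which kind 0 has list price $c$ and margin γ, and kind 1 has list price 1 and margin 1. There are two consumers, both with home kind 1. The first needs $2\gamma$ units of kind 1 or one unit of kind 0. The second needs one unit of kind 1. The volume is 2.

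A reply with $d_0>0$ has $d_0\ge1/(2N)$. If the first consumer leaves his home kind, the loss on him is at least γ. Otherwise $d_1\ge d_0/(2\gamma)\ge\gamma$, and the loss on the second consumer is at least γ. Lemma 4 gives a rent of at least $\gamma/3$. □

Thus, over all markets with surplus-maximizing consumers, even spacing is optimal up to a constant factor. With three kinds and comparable quantities, a better grid lowers the worst-case rent from order $N^{-1/2}$ to $N^{-2/3+o(1)}$. We do not know whether the logarithmic factor in Theorem 2 is necessary.

## 5. A NUMERICAL EXAMPLE

Let $N=100$, and measure prices in cents. There are two kinds, and all costs are zero. Every consumer maximizes his surplus, with reservation prices 10 for kind 0 and 100 for kind 1.

| Consumer | Units of kind 0 | Units of kind 1 |
|---|---|---|
| 1 | 6 | not accepted |
| 2 | 5 | 1 |
| 3 | not accepted | 10 |

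Consumer 2 breaks ties in favor of kind 1. The volume is 21.

Suppose that the leader offers kind 0 at 10 cents. By offering kind 1 at 100 cents, the follower serves consumers 2 and 3 and earns 1100. If it undercuts the leader, it collects at most 54 from consumer 1, and there are two cases.

- Consumer 2 buys kind 0. The follower then earns at most $54+45+1000=1099$.
- Consumer 2 buys kind 1. Its price must then be at most 95, and the follower earns at most $54+11\cdot95=1099$.

So the follower does not undercut, and the leader earns 60 cents, or ten price steps on every unit it sells. With equal quantities, Theorem 1 would limit its profit in a market of this volume to 21 cents.
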